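# Information Limits of Nonlinear Stochastic Attitude Filters on the Special Orthogonal Group 3: Threshold and Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic attitude filters have been designed to keep the Rodrigues error vector $\tilde\rho$ bounded in mean square, with an analysis that treats the attitude measurement as exact. This paper determines how much information such a guarantee requires. The gyro noise is Brownian with a constant, diagonal, positive definite covariance $\mathcal Q^2$, and $C_*=\frac12\mathrm{Tr}\{\mathcal Q^2\}$. No filter obtains the guarantee from vector measurements in Gaussian noise. Over all causal sensors, the least information rate giving $\mathbb E\|\mathcal Q\tilde\rho\|^2\le D\,\mathrm{Tr}\{\mathcal Q^2\}$ is $C_*(1+D)^2/(4D)$ for $D\le1$, and it remains $C_*$ for all larger $D$. This floor is topological: it applies to every continuous estimate whose error stays in one simply connected chart. The main result is the exact reliability function on both sides of the floor, for a Gaussian link with feedback, a known initial attitude and a hard energy budget $rC_*T$. The exponent is $2C_*(1-\alpha)^2/\alpha^3$, where $r\alpha^3=2-\alpha$. It governs the best probability of avoiding a half-turn error until time $T$ when $r<1$, and the least probability of meeting one when $r>1$. Constant-gain complementary filters attain these limits when the sensor transmits the Rodrigues error.

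## I. Introduction

The subject of this paper is the best performance available to any estimator of the attitude of a rigid body. Attitude can be reconstructed algebraically from vector measurements [1], or tracked with the help of a gyroscope by Gaussian filters [2] and nonlinear complementary filters [3]. Since $\mathbb{SO}(3)$ has no global nonsingular description by three parameters [4], an error bound stated in such parameters also asserts that the error keeps away from a singular set.

Hashim, Brown and McIsaac [5] modeled the gyro noise by Brownian motion and proposed two filters, one in the sense of Ito and one in the sense of Stratonovich. Their stated guarantee is that the Rodrigues vector of the error, which is infinite at half-turns, is ultimately bounded in mean square. Their proofs identify the reconstructed attitude with the true one, so the filter receives infinitely much information. It is natural to ask how far this requirement can be lowered. Cramér–Rao bounds on $\mathbb{SO}(3)$ [6] concern a fixed sensor and do not answer the question.

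For linear systems, data-rate theorems relate the required rate to the unstable modes [7], [8]. Causal rate-distortion bounds are also available [9], [10]. In Euclidean space, a Brownian motion can be tracked with bounded mean square error at any positive rate [11]. The link between information flow and Fisher information in filtering goes back to Mayer-Wolf and Zakai [12]. The closest recent work is by Leighton et al. [13]. They bound the information rate of feedback control by the entropy rate of the uncontrolled dynamics, which for free diffusion is a Fisher information. The entropy balance in Theorem 1 is a version of this known principle.

Several other ideas are borrowed. The tangent feedback and its relation to least Fisher information on an interval appear in [14]. The stationary filter of Theorem 2 is a singular instance of the intertwining construction of Pal and Shkolnikov [15]. The logarithmic potential function is due to Tsiotras [16]. The two converses in Theorem 3 adapt the channel coding arguments of Arimoto [17] and Haroutunian [18].

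Two difficulties remain. First, attitude kinematics have no unstable mode, so a rate threshold must come from the geometry of the group. Second, bounds on mean rates do not control rare failures, particularly when the sensor can spend its energy adaptively. This paper shows that

1. vector measurements in Gaussian noise cannot deliver the guarantee of [5], whichever filter is used;
2. over all sensors, the guarantee has the exact threshold $C_*$, with a closed-form trade-off above it, and no simply connected chart has a lower threshold;
3. over a Gaussian feedback link, the optimal exponents of survival below the threshold and of failure above it are given by one explicit formula.

To my knowledge, neither the threshold nor the reliability function has been determined before.

Section II fixes the notation, and Section III states the model and three lemmas. Section IV contains the results and their proofs. Section V evaluates the formulas, and Section VI concludes. The lemmas are proved in the Appendix.

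## II. Mathematical Notation

Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and $[a]_\times b=a\times b$. The unit quaternions $q=(q_0,q_1,q_2,q_3)\in\mathbb S^3$ cover $\mathbb{SO}(3)$ twice, and functions on $\mathbb{SO}(3)$ are identified with even functions of $q$. Densities and the norms $\|\cdot\|_\alpha$ refer to the uniform probability measure $dq$. The Rodrigues vector and the potential function are
$$\rho=(q_1,q_2,q_3)^\top/q_0,\qquad V=\log(1+\|\rho\|^2).$$
They are finite on $U_\rho=\{R:\mathrm{Tr}\{R\}\ne-1\}$, the complement of the half-turns.

Let $g_i(s)$ be the quaternion of the rotation by the angle $s$ about the $i$th axis. Define the divergence-free vector fields
$$\partial_iF(q)=\tfrac{d}{ds}F(q\,g_i(s))\big|_{s=0},\qquad \partial_i'F(q)=\tfrac{d}{ds}F(g_i(s)\,q)\big|_{s=0}.$$
Both flows rotate the pair $(q_0,q_i)$ by the angle $s/2$. Hence $\rho_i=\tan((s-s_0)/2)$ along them, and
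$$\partial_iV=\partial_i'V=\rho_i,\qquad \partial_i\rho_i=\partial_i'\rho_i=\tfrac12(1+\rho_i^2).\tag{1}$$

Fix $\sigma_1,\sigma_2,\sigma_3>0$ and put
$$\mathcal Q=\mathrm{diag}(\sqrt{\sigma_i}),\qquad \bar\sigma=\sigma_1+\sigma_2+\sigma_3,\qquad C_*=\bar\sigma/2.$$
For a smooth field $f:\mathbb S^3\to\mathbb R^3$, write $\mathrm{div}f=\sum_i\sqrt{\sigma_i}\,\partial_if_i$. For a probability measure $\pi$ on $\mathbb S^3$, let $\mathrm{Ent}(\pi)\ge0$ be its relative entropy with respect to $dq$. Its Fisher information is
$$J(\pi)=\sup_f\int\left(2\,\mathrm{div}f-\|f\|^2\right)d\pi .\tag{2}$$
Thus $J$ is weakly lower semicontinuous. It is standard that $J(\pi)$ is finite exactly when $\pi=\varphi^2dq$ with $0\le\varphi\in H^1(\mathbb S^3)$, and that then $J(\pi)=4\sum_i\sigma_i\int(\partial_i\varphi)^2$. Both $\mathrm{Ent}$ and $J$ are invariant under left translations.

## III. Problem Formulation in Stochastic Sense

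The attitude obeys the stochastic kinematics of [5], read in the sense of Stratonovich so that the solution stays on the group:
$$dR=R[\Omega_m-b]_\times dt-R\circ[\mathcal Q\,d\beta]_\times .\tag{3}$$
Here $\Omega_m$ is the gyro reading, $b$ is a constant bias, and $\beta$ is a standard Brownian motion for a filtration $\mathcal F_t$.

**Assumption 1.** The input $\Omega_m$ is a given smooth bounded function of time. The filter knows $\Omega_m$, $b$ and $\mathcal Q$. The initial attitude is $\mathcal F_0$-measurable and uniformly distributed.

Assumption 1 holds throughout, except in part 2) of Theorem 2. Disclosing $b$ and $\mathcal Q$ only strengthens the lower bounds.

A continuous quaternion lift $q(t)$ of $R(t)$ has the generator
$$\tfrac12\sum_i\sigma_i\partial_i^2+\sum_i(\Omega_m-b)_i\partial_i .\tag{4}$$
Let $P_{t,t'}$ be the operator carrying its law at time $t$ to its law at time $t'$.

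**Definition 1.** A *causal sensor* is any filtration $\mathcal Y_t\subset\mathcal F_t$. A *filter* is a measurable $\mathcal Y_t$-adapted process $\hat R(t)\in\mathbb{SO}(3)$. Its error is $\tilde R=\hat R^\top R$, with Rodrigues vector $\tilde\rho$. The information received and the distortion are
$$I_T=I(R_{[0,T]};\mathcal Y_T),\qquad D_t=\mathbb E\|\mathcal Q\tilde\rho(t)\|^2/\bar\sigma .$$

This error is the transpose of the one in [5], which changes only the sign of $\tilde\rho$. For isotropic noise, $D_t=\frac13\mathbb E\|\tilde\rho(t)\|^2$.

**Definition 2.** A *Gaussian feedback link* is a sensor whose data consist of initial data $\mathcal Y_0$ and a process
$$dY=S\,dt+dN,\qquad Y(0)=0,\tag{5}$$
of any finite dimension. Here $(\beta,N)$ is a standard $\mathcal F_t$-Brownian motion, and $S$ is a nonanticipating functional of $R$, $Y$ and the initial data. The *energy* is $\mathcal E_t=\frac12\int_0^t\|S\|^2ds$.

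**Definition 3.** A *chart domain* is a nonempty simply connected open set $U\subset\mathbb{SO}(3)$ whose boundary has measure zero.

Examples are $U_\rho$, geodesic balls of radius less than $\pi$, and the usual open box of Euler angles. The preimage of $U$ in $\mathbb S^3$ consists of two disjoint open sheets $\mathcal O$ and $-\mathcal O$. The sets $\bar{\mathcal O}\setminus\mathcal O$ and $\bar{\mathcal O}\cap(-\bar{\mathcal O})$ lie over the boundary of $U$, so they are null. For a continuous filter with $\tilde R(0)\in U$, choose its continuous lift $\hat q$ so that $q(0)\in\hat q(0)\mathcal O$. Then
$$\tilde R(s)\in U\ \text{ for all } s\le t\quad\Longrightarrow\quad q(t)\in\hat q(t)\mathcal O.\tag{6}$$

**Lemma 1.** Let $\pi$ be a probability measure on $\mathbb S^3$.

(a) If $\pi(B)=1$ for a Borel set $B$ with $B\cap(-B)$ null, then $J(\pi)\ge2C_*$. Equality forces the support of $\pi$ to be a closed hemisphere.

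(b) If $\int\|\rho\|\,d\pi<\infty$, then for every $k\ge1$, with the convention $0\cdot\infty=0$,
$$J(\pi)\ge k\bar\sigma-k(k-1)\int\|\mathcal Q\rho\|^2d\pi .$$

**Lemma 2.** Add the drift $\mu\sum_i\sqrt{\sigma_i}f_i\partial_i$ to (4), where $f$ is smooth and $\mu\ge0$. Start the diffusion at any time from a law $v_0$ of finite relative entropy, and let $v_s$ be its law a time $s$ later. Then
$$\mathrm{Ent}(v_0)-\mathrm{Ent}(v_h)\ge\int_0^h\Big(\tfrac12J(v_s)+\mu\int\mathrm{div}f\,dv_s\Big)ds .$$

**Lemma 3** (cf. [19]). Suppose that $dY=S\,dt+dN$ on an interval, with $Y$ starting from zero. Let the Brownian motion $N$ be independent of $(X,\mathcal G)$, and let $S$ be a functional of $X$, $\mathcal G$ and the past of $Y$. Then $I(X;Y\mid\mathcal G)\le\frac12\mathbb E\int\|S\|^2dt$.

## IV. Limits of Stochastic Filters on $\mathbb{SO}(3)$

### A. Filters Driven by Noisy Vector Measurements

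Suppose first that the data on $[0,T]$ are finitely many samples, at fixed times, of the vector measurements $R^\top\mathrm v_i^{\mathcal I}+\mathrm b_i^{\mathcal B}+\omega_i^{\mathcal B}$ of [5], with independent nondegenerate Gaussian noises. The likelihood is positive, so the joint law of the attitude path and the data is equivalent to the product of its marginals. By Girsanov's theorem, the same is true of continuous vector measurements in white noise.

**Proposition 1.** If the joint law of $R_{[0,T]}$ and $\mathcal Y_T$ is equivalent to the product of its marginals, then for every filter and every $0\le t_0<T$,
$$\mathbb P\Big\{\int_{t_0}^T\|\tilde\rho\|\,dt=\infty\Big\}>0 .$$
In particular, neither $\mathbb E\|\tilde\rho(t)\|$ nor $\mathbb E\|\tilde\rho(t)\|^2$ is bounded on $[t_0,T]$.

**Proof:** It suffices to work under the product law with the data fixed. The estimate then has a deterministic measurable lift $\hat q$. For $\delta\le\frac12$, let $L_\delta$ be the time spent during $[t_0,T]$ in $\{|\hat q^\top q|\le\delta\}$. Since $R(t)$ is uniform, this event has probability between two constant multiples of $\delta$ at each time. Hence $\mathbb EL_\delta\ge c_1\delta$.

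The transition density of (4) over a time $u\le T$ is at most $cu^{-3/2}\exp(-d^2/(cu))$, where $d$ is the distance. This is the usual Gaussian bound for uniformly parabolic equations [20]. Integration over a slab gives
$$\mathbb P\{|\hat q(t)^\top q(t)|\le\delta\mid q(s)\}\le c_2\delta/\sqrt{t-s},$$
and therefore $\mathbb EL_\delta^2\le c_3\delta^2$.

By the Paley–Zygmund inequality, $\mathbb P\{L_\delta\ge c_1\delta/2\}\ge c_4>0$ for all such $\delta$. With probability at least $c_4$, this event occurs for infinitely many $\delta=1/n$. On the other hand, integrability of $\|\tilde\rho\|$ would give
$$L_\delta\le2\delta\int_{t_0}^T\|\tilde\rho\|\,\mathbf 1\{\|\tilde\rho\|\ge1/(2\delta)\}\,dt=o(\delta).\qquad\blacksquare$$

The guarantee therefore needs a different kind of sensor. The next subsection considers all causal sensors at once.

### B. The Information Threshold

Define the convex nonincreasing function
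$$\mathcal R(D)=C_*\sup_{k\ge1}\{k-k(k-1)D\}=\begin{cases}C_*\dfrac{(1+D)^2}{4D},&0\le D\le1,\\[2mm] C_*,&1\le D\le\infty .\end{cases}$$

**Theorem 1.** Consider (3) with any causal sensor and any filter.

1) If $\mathbb E\|\tilde\rho(t)\|<\infty$ for almost every $t\in[t_0,T]$, then
$$I_T\ge I(R(T);\mathcal Y_T)+\int_{t_0}^T\mathcal R(D_t)\,dt .\tag{7}$$

2) If $\hat R$ is continuous and $\tilde R$ stays in a chart domain $U$ throughout $[0,T]$ almost surely, then $I_T\ge C_UT-\log2$, where
$$C_U=\tfrac12\min\{J(\pi):\pi(\bar{\mathcal O})=1\}\ge C_*.$$
Moreover, $C_U>C_*$ unless $U$ is a subset of full measure of a translate of $U_\rho$.

**Proof:** Assume $I_T<\infty$. Choose the sign of $q(0)$ by an independent fair coin. Then $q(t)$ is uniform, and replacing $R$ by $q$ leaves both informations in (7) unchanged. Let $\pi_t$ be the conditional law of $q(t)$ given $\mathcal Y_t$, so that $\mathbb E\,\mathrm{Ent}(\pi_t)=I(q(t);\mathcal Y_t)$. Put
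$$G(t)=I(q_{[0,t]};\mathcal Y_t)-\mathbb E\,\mathrm{Ent}(\pi_t),\qquad G(0)=0 .$$

The conditional law of $q(t+h)$ given $\mathcal Y_t$ is $P_{t,t+h}\pi_t$. The chain rule gives
$$\begin{aligned}I(q_{[0,t+h]};\mathcal Y_{t+h})-I(q_{[0,t]};\mathcal Y_t)&\ge I(q(t+h);\mathcal Y_{t+h}\mid\mathcal Y_t)\\&=\mathbb E\,\mathrm{Ent}(\pi_{t+h})-\mathbb E\,\mathrm{Ent}(P_{t,t+h}\pi_t).\end{aligned}$$
Lemma 2 with $\mu=0$ now yields
$$G(t+h)-G(t)\ge\tfrac12\,\mathbb E\int_0^hJ(P_{t,t+s}\pi_t)\,ds .$$
Thus $G$ is nondecreasing. By Fatou's lemma and the lower semicontinuity of $J$, wherever $G$ is differentiable we have
$$G'(t)\ge\tfrac12\,\mathbb EJ(\pi_t).\tag{8}$$

For part 1), apply Lemma 1(b) to the translate of $\pi_t$ by $\hat q(t)^{-1}$, where $\hat q(t)$ is either lift of $\hat R(t)$. Take the expectation and then the supremum over $k$. This gives $G'(t)\ge\mathcal R(D_t)$ almost everywhere on $[t_0,T]$. Since $G(T)\ge\int_{t_0}^TG'$, (7) follows.

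For part 2), disclose at time zero the one bit that identifies the lift $\hat q$ in (6). This raises the information by at most $\log 2$, and (8) holds for the enlarged data. Now $\pi_t(\hat q(t)\mathcal O)=1$, so $G'\ge C_U$.

The minimum defining $C_U$ exists by weak compactness, and $C_U\ge C_*$ by Lemma 1(a). In the case of equality, $\bar{\mathcal O}$ contains a closed hemisphere. The open set $\mathcal O$ is disjoint from $-\bar{\mathcal O}$, so it lies in the interior of this hemisphere. It has full measure there because $\bar{\mathcal O}\setminus\mathcal O$ is null. Open hemispheres project to the translates of $U_\rho$. $\blacksquare$

### C. A Complementary Filter That Attains the Bound

Consider the link (5) in dimension three and the filter
$$d\hat R=\hat R\circ\big[(\Omega_m-\hat b)\,dt+K\,dY\big]_\times,\tag{9}$$
where $K$ is a constant diagonal gain. The sensor can compute $\hat R$ from the feedback. The error satisfies
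$$d\tilde R=\tilde R\circ[(\Omega_m-b)dt-\mathcal Qd\beta]_\times-[(\Omega_m-\hat b)dt+KdY]_\times\circ\tilde R .$$
Until the first half-turn, (1) and Ito's formula give, for $V=V(\tilde R)$,
$$dV=\Big(\tfrac14\sum_i(\sigma_i+K_{ii}^2)(1+\tilde\rho_i^2)+\tilde\rho^\top(\hat b-b-KS)\Big)dt-\tilde\rho^\top(\mathcal Qd\beta+KdN).\tag{10}$$
For a target distortion $D\in(0,1]$, select
$$k=\frac{1+D}{2D},\qquad K=\mathcal Q,\qquad S=k\mathcal Q\tilde\rho .\tag{11}$$

**Theorem 2.** Consider (3) coupled with (5), (9) and (11).

1) Let $\hat b=b$. Let the initial data be $\hat R(0)$, and let $\tilde R(0)$ be independent of $\hat R(0)$ with density $p\propto e^{-kV}$. Then, almost surely, the error never reaches a half-turn. For all $t$ and $T$,
$$D_t=D,\qquad \mathbb E\,\mathcal E_T=\mathcal R(D)T,\qquad I_T=\mathrm{Ent}(p)+\mathcal R(D)T .$$
The conditional density of $\tilde R(T)$ given all the data is exactly $p$.

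2) Let $b$ be unknown. In (3) only, replace $\mathcal Q$ by an unknown time-varying diagonal matrix whose squared entries are at most $\sigma_i$. Use $d\hat b=-(\gamma/k)\mathcal Q^{-1}dY$ with $\gamma>0$. From any fixed $\tilde R(0)\in U_\rho$ and $\hat b(0)$, the error almost surely never reaches a half-turn, and
$$\limsup_{T\to\infty}\frac1T\int_0^TD_t\,dt\le(1+\epsilon)D,\qquad\limsup_{T\to\infty}\frac{\mathbb E\,\mathcal E_T}T\le(1+\epsilon)\mathcal R(D),$$
where $\epsilon=\gamma\sum_i\sigma_i^{-1}/(k^2\bar\sigma)$.

**Proof:** We begin with part 2). Put $W=V+\|\hat b-b\|^2/(2\gamma)$. The terms $\tilde\rho^\top(\hat b-b)$ cancel in the drift of $W$, which by (10) is at most
$$(1+\epsilon)C_*-(k-\tfrac12)\|\mathcal Q\tilde\rho\|^2.$$
Stopping at the level sets of $W$ shows that $W$ does not explode and that
$$(k-\tfrac12)\,\mathbb E\int_0^T\|\mathcal Q\tilde\rho\|^2dt\le W(0)+(1+\epsilon)C_*T .$$
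Both claims follow from $D=1/(2k-1)$ and $\mathcal R(D)=k^2C_*D$.

In part 1), the same argument applied to $V$ excludes half-turns. The generator of the error is
$$\mathcal L_t=\tfrac12\sum_i\sigma_i(\partial_i^2+\partial_i'^2)+\sum_i(\Omega_m-b)_i(\partial_i-\partial_i')-k\sum_i\sigma_i\rho_i\partial_i' .$$
By (1), $\partial_ip=\partial_i'p=-k\rho_ip$ and $\partial_i^2p=\partial_i'^2p$. Hence $\mathcal L_t^*p=0$ on $U_\rho$.

To deduce invariance, take a smooth $g\ge0$ with compact support in the ball $\{V<n\}$. Solve $\dot u+\mathcal L_tu=0$ in this ball, with $u(T)=g$ and zero boundary values. Since $u\ge0$, Green's formula gives $\frac d{dt}\int up\ge0$. Letting $n\to\infty$ yields $\mathbb Eg(\tilde R(T))\le\int gp$. Both sides define probability measures on $U_\rho$, so $\tilde R(T)$ has density $p$.

Under $p$, the vector $\tilde\rho$ has Lebesgue density proportional to $(1+\|\rho\|^2)^{-k-2}$. Thus $\mathbb E\tilde\rho_i^2=1/(2k-1)=D$, which gives the distortion and the energy.

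Finally, $I_0=\mathrm{Ent}(p)$, so Lemma 3 gives $I_T\le\mathrm{Ent}(p)+\mathcal R(D)T$. Also,
$$I(R(T);\mathcal Y_T)=\mathrm{Ent}(p)+I(\tilde R(T);\mathcal Y_T).$$
Comparison with (7) gives the value of $I_T$ and forces $I(\tilde R(T);\mathcal Y_T)=0$. $\blacksquare$

Thus $\mathcal R(D)$ is the exact least information rate. The choice $D=1$ attains it for every larger distortion bound, and also attains the rate in part 2) of Theorem 1 for $U=U_\rho$.

### D. The Reliability Function

We now replace the mean energy constraint by a hard one. Let the initial data be the exact attitude $R(0)$. For a chart domain $U$, define
$$p_U(C,T)=\sup\ \mathbb P\{\tilde R(t)\in U\text{ for all }t\le T\}.$$
The supremum is over all continuous filters and all Gaussian feedback links with $\mathcal E_T\le CT$ on every path. Independent randomization would not raise it.

For $r=C/C_*>0$, let $\alpha\in(0,2)$ be the unique root of $r\alpha^3=2-\alpha$, and put
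$$\mathsf E(r)=\frac{2(1-\alpha)^2}{\alpha^3}\,C_* .\tag{12}$$
Note that $\alpha>1$ exactly when $r<1$. Consider the filter (9) with $\hat b=b$, $\hat R(0)=R(0)$ and
$$K=\sqrt{\frac{2-\alpha}{\alpha}}\;\mathcal Q,\qquad S=\sqrt r\,\mathcal Q\tilde\rho ,\tag{13}$$
where $S$ is set to zero once the budget is spent.

**Theorem 3.** Let $U$ be any chart domain.

1) If $0<r<1$, then $p_U(C,T)\le c\,e^{-\mathsf E(r)T}$, with $c$ independent of $U$ and $T$. For the Rodrigues domain,
$$\lim_{T\to\infty}-\frac1T\log p_{U_\rho}(C,T)=\mathsf E(r).$$

2) If $r>1$, then $1-p_U(C,T)\ge e^{-\mathsf E(r)T-o(T)}$. Under the design (13), the error reaches a half-turn by time $T$ with probability at most $e^{-\mathsf E(r)T}$. Hence
$$\lim_{T\to\infty}-\frac1T\log\big(1-p_{U_\rho}(C,T)\big)=\mathsf E(r).$$

**Proof:** Condition on $R(0)$. By left invariance, we may take $q(0)=1$.

*Step 1: Attainability for $r>1$.* Put $A_t=\int_0^t\|\mathcal Q\tilde\rho\|^2ds$. While the link is active, $\mathcal E_t=rA_t/2$, and (10) becomes
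$$V_t=\frac{C_*t}{\alpha}-\frac{4-3\alpha}{2\alpha^2}A_t+M_t,\qquad\langle M\rangle_t=\frac2\alpha A_t,\tag{14}$$
where $M$ is a local martingale. This identity holds for every $r>0$. It shows that $V$ cannot diverge while $A$ is bounded. Thus no half-turn occurs before the budget is spent.

Let $a=(1-\alpha)/\alpha$. Let $\Gamma_t=\exp(aM_t-a^2A_t/\alpha)$ be the stochastic exponential of $aM$, and let $\zeta$ be the time at which $A$ reaches $2C_*T$. If $r>1$, then $a>0$. On $\{\zeta\le T\}$, equation (14) and $V_\zeta\ge0$ give
$$\log\Gamma_\zeta\ge aC_*T\Big(-\frac1\alpha+\frac{4-3\alpha}{\alpha^2}-\frac{2(1-\alpha)}{\alpha^2}\Big)=\mathsf E(r)T .$$
Since $\mathbb E\Gamma_{\zeta\wedge T}=1$, we obtain $\mathbb P\{\zeta\le T\}\le e^{-\mathsf E(r)T}$.

*Step 2: Attainability for $r<1$.* Fix $\theta>1$ and use the design (13) for the value $r/\theta$. In this step, $\alpha$, $a$ and $\Gamma$ refer to that value. The budget now lasts until the time $\zeta$ at which $A=2\theta C_*T$.

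Under $d\mathbb P'=\Gamma_{\zeta\wedge T}\,d\mathbb P$, Girsanov's theorem turns (14) into
$$V_t=\frac1\alpha\Big(C_*t-\frac{A_t}2\Big)+M_t',\qquad\log\Gamma_t=aM_t'+\frac{a^2}{\alpha}A_t,\qquad t\le\zeta\wedge T .$$
The stopped martingale $M'$ has variance $O(T)$. Since $V\ge0$, we have $\mathbb E'A_{\zeta\wedge T}\le2C_*T$, and hence $\mathbb P'\{\zeta>T\}\ge1-1/\theta$.

By Chebyshev's inequality, $\log\Gamma_{\zeta\wedge T}\le\theta\,\mathsf E(r/\theta)T+T^{2/3}$ with $\mathbb P'$-probability tending to one. Therefore
$$\mathbb P\{\zeta>T\}\ge\big(1-1/\theta-o(1)\big)\exp\big(-\theta\,\mathsf E(r/\theta)T-T^{2/3}\big).$$
Let $T\to\infty$ and then $\theta\downarrow1$.

*Step 3: Converse for $r<1$.* Fix any admissible link and filter. Let $\mathcal S_t$ be the event that the error stays in $U$ until time $t$. We may assume that $\mathcal S_0$ holds.

The energy is bounded, so there is an equivalent measure $\mathbb P_0$ under which $q$ keeps its law and $Y$ is an independent Brownian motion. The likelihood ratio of $\mathbb P$ to $\mathbb P_0$ is $\exp(\int_0^tS^\top dY-\mathcal E_t)$. Define
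$$w_t=\mathbf 1_{\mathcal S_t}\exp\Big(\int_0^tS^\top dY-\alpha\mathcal E_t\Big).$$
For $t>0$, let $u_t$ be the density of the measure $B\mapsto\mathbb E_0[w_t\mathbf 1_B(q(t))\mid\mathcal Y_t]$. Put $Z_t=\mathbb E_0\|u_t\|_\alpha$. Since $\alpha>1$,
$$\mathbb P(\mathcal S_T)\le e^{(\alpha-1)CT}\,\mathbb E_0\|u_T\|_1\le e^{(\alpha-1)CT}Z_T .\tag{15}$$

We first show that the data cannot increase this norm on average. We have $w_{t+h}\le w_tL$, where
$$L=\exp\Big(\int_t^{t+h}S^\top dY-\alpha(\mathcal E_{t+h}-\mathcal E_t)\Big).$$
The power $L^\alpha$ is the stochastic exponential of $\alpha\int S^\top dY$. Its $\mathbb P_0$-mean, given $\mathcal Y_t$ and the whole path of $q$, is therefore one.

Let $\lambda_z$ be the law of that path conditioned on $q(t+h)=z$, multiplied by the density of $q(t+h)$ at $z$. Then $u_{t+h}(z)=\int w_{t+h}\,d\lambda_z$. Minkowski's integral inequality and the Markov property give
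$$\mathbb E_0[u_{t+h}(z)^\alpha\mid\mathcal Y_t]^{1/\alpha}\le\int w_t\,d\lambda_z=(P_{t,t+h}u_t)(z).$$
Raise this to the power $\alpha$, integrate over $z$, and apply Jensen's inequality. The result is
$$\mathbb E_0\big[\|u_{t+h}\|_\alpha\mid\mathcal Y_t\big]\le\|P_{t,t+h}u_t\|_\alpha .\tag{16}$$
The same argument from $t=0$ bounds $Z_h$ by the $L^\alpha$ norm of the density of $q(h)$, which is finite.

Next, the diffusion decreases the norm. Suppose $u_t\ne0$. Put $v_s=P_{t,t+s}u_t$, and let $\nu_s$ be the probability density proportional to $v_s^\alpha$. Integration by parts in the forward equation gives
$$\frac d{ds}\log\|v_s\|_\alpha=-\frac{\alpha-1}{2\alpha^2}J(\nu_s),\qquad s>0 .$$
As $s\downarrow0$, $v_s\to u_t$ in $L^\alpha$, so $\nu_s\to\nu_0$ in $L^1$. By (6), $\nu_0$ is carried by $\hat q(t)\mathcal O$. Lemma 1(a) and lower semicontinuity give $\liminf_{s\downarrow0}J(\nu_s)\ge2C_*$.

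Combining this with (16) and Fatou's lemma, we find that $Z$ is nonincreasing and that $Z'\le-\kappa Z$ almost everywhere, where $\kappa=(\alpha-1)C_*/\alpha^2$. Thus $Z_T\le Z_1e^{-\kappa(T-1)}$ for $T\ge1$. The bound in part 1) follows from (15), because
$$\kappa-(\alpha-1)C=(\alpha-1)C_*\Big(\frac1{\alpha^2}-\frac{2-\alpha}{\alpha^3}\Big)=\mathsf E(r).$$

*Step 4: Converse for $r>1$.* We construct a law $\mathbb P'$ under which the link is weaker and the gyro noise spreads the posterior faster. Failure will have probability bounded away from zero under $\mathbb P'$.

Fix $\mu>(1-\alpha)/\alpha$. Then $(1+2\mu)C_*>\alpha^2C$, so there are $j\in(0,2C_*)$ and $\varepsilon>0$ with
$$(\tfrac12+\mu)j>\alpha^2C+2\varepsilon .\tag{17}$$
No constant chosen below depends on $T$, the link or the filter.

*(i) A finite family of drifts.* The sets $\mathcal P_\delta=\{\pi:\pi(\bar{\mathcal O})\ge1-\delta\}$ are weakly compact. For some $\delta>0$, we have $J>j$ on $\mathcal P_\delta$. Otherwise, a limit point as $\delta\downarrow0$ would contradict Lemma 1(a).

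By (2) and a rescaling of $f$, each $\pi\in\mathcal P_\delta$ admits a smooth field with $\int\mathrm{div}f\,d\pi>j$ and $\int\|f\|^2d\pi<j$. These conditions are open in $\pi$. By compactness, a finite list of fields suffices for all of $\mathcal P_\delta$, with a common positive margin in both inequalities. Assign to each $\pi$ the first field in the list that has this margin.

Run the diffusion of Lemma 2 from $v_0=\pi$ with the assigned field. By Ito's formula, both integrals change at a uniformly bounded rate. Hence there is $h>0$ such that
$$\int\mathrm{div}f\,dv_s\ge j,\qquad\int\|f\|^2dv_s\le j,\qquad0\le s\le h .\tag{18}$$
Then $J(v_s)\ge j$ by (2), and Lemma 2 gives
$$\mathrm{Ent}(v_h)\le\mathrm{Ent}(\pi)-(\tfrac12+\mu)jh .\tag{19}$$

*(ii) The changed law.* Let $m$ bound $\|f\|^2$ over the list. Choose $\eta>0$ so small that $\eta mh\le\frac12$ and a Bernoulli variable of mean $\eta mh$ has entropy at most $\varepsilon h$. Put $t_l=lh$ and $n=\lfloor T/h\rfloor$. Adjoin independent uniform variables $\xi_l\in[0,1]$, with $\xi_l$ drawn at time $t_{l+1}$.

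We define $\mathbb P'$ and auxiliary bits $z_l$ one interval at a time. Let $\mathcal G_l$ be generated by $\mathcal Y_{t_l}$ and $z_0,\dots,z_{l-1}$. Let $\pi_l$ be the $\mathbb P'$-conditional law of $q(t_l)$ given $\mathcal G_l$. Call $l\in\{1,\dots,n-1\}$ *good* if the translate of $\pi_l$ by $\hat q(t_l)^{-1}$ lies in $\mathcal P_\delta$. In that case, take its assigned field $f$ and set
$$F(t)=f\big(\hat q(t_l)^{-1}q(t)\big),\qquad t_l\le t<t_{l+1}.$$
Set $F=0$ at all other times. Define
$$c_l=\int_{t_l}^{t_{l+1}}\|F\|^2dt,\qquad z_l=\mathbf 1\{\xi_l\le\eta c_l\}.$$
The law $\mathbb P'$ is the Girsanov transform under which $\beta+\mu\int F\,dt$ and $N+(1-\alpha)\int S\,dt$ are independent Brownian motions. It is equivalent to $\mathbb P$, since both drifts have bounded energy. Under $\mathbb P'$, the attitude has the extra drift of Lemma 2, and the link carries the signal $\alpha S$.

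*(iii) Failure is not rare under $\mathbb P'$.* Let $\pi_l^+$ be the conditional law of $q(t_{l+1})$ given $\mathcal G_l$. The difference $\mathbb E'\mathrm{Ent}(\pi_{l+1})-\mathbb E'\mathrm{Ent}(\pi_l^+)$ is the information about $q(t_{l+1})$, given $\mathcal G_l$, in the new part of $Y$ and in $z_l$.

The field is fixed at time $t_l$. Hence the attitude path up to $t_{l+1}$, together with $\mathcal G_l$, is independent of the new link noise. By Lemma 3 and the choice of $\eta$, the difference is at most
$$\alpha^2\,\mathbb E'(\mathcal E_{t_{l+1}}-\mathcal E_{t_l})+\varepsilon h .$$

On good intervals, (19) bounds $\mathrm{Ent}(\pi_l^+)$. On the other intervals with $l\ge1$, we have $\mathrm{Ent}(\pi_l^+)\le\mathrm{Ent}(\pi_l)$. Also, $\mathrm{Ent}(\pi_0^+)$ is a finite constant. Summation gives
$$0\le\mathbb E'\mathrm{Ent}(\pi_n)\le\mathrm{Ent}(\pi_0^+)+(\alpha^2C+\varepsilon)T-(\tfrac12+\mu)jh\sum_{l=1}^{n-1}\mathbb P'\{l\text{ is good}\}.$$

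By (17), there is $\chi>0$ such that, for all large $T$, some $l\in\{1,\dots,n-1\}$ fails to be good with probability at least $\chi$. On that event, the conditional probability that $q(t_l)\notin\hat q(t_l)\bar{\mathcal O}$ exceeds $\delta$. In view of (6),
$$\mathbb P'(\mathcal S_T^c)\ge\chi\delta .\tag{20}$$

*(iv) The cost of the change.* Girsanov's formula reads
$$\log\frac{d\mathbb P'}{d\mathbb P}=M''+(1-\alpha)^2\mathcal E_T+\frac{\mu^2}2\sum_lc_l ,$$
where $M''$ has $\mathbb P'$-mean zero and variance $O(T)$. By (18), $\mathbb E'[c_l\mid\mathcal G_l]\le jh$.

The bits $z_l$ convert this bound into one that holds with high probability. Both
$$\sum_l(z_l-\eta c_l)\qquad\text{and}\qquad\sum_l\big(z_l-\eta\,\mathbb E'[c_l\mid\mathcal G_l]\big)$$
are sums of bounded martingale differences, the first in the full filtration and the second in $(\mathcal G_l)$. Subtracting them shows that $\sum_l(c_l-\mathbb E'[c_l\mid\mathcal G_l])$ has second moment $O(T)$. Therefore, with $\mathbb P'$-probability tending to one,
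$$\log\frac{d\mathbb P'}{d\mathbb P}\le\big((1-\alpha)^2C+\mu^2C_*\big)T+T^{2/3}.$$
Together with (20), this gives
$$\mathbb P(\mathcal S_T^c)\ge(\chi\delta-o(1))\exp\Big(-\big((1-\alpha)^2C+\mu^2C_*\big)T-T^{2/3}\Big),$$
uniformly over links and filters. As $\mu\downarrow(1-\alpha)/\alpha$, the rate tends to
$$(1-\alpha)^2C_*\Big(\frac{2-\alpha}{\alpha^3}+\frac1{\alpha^2}\Big)=\mathsf E(r).\qquad\blacksquare$$

### E. Comparison with the Ito and Stratonovich Filters

The Stratonovich filter of [5] has one more term in its attitude update than the Ito filter. In Rodrigues coordinates, this term is $\mathrm{diag}(\tilde\rho)\hat\sigma$, where $\hat\sigma$ estimates the covariance bound. The results above bear on these designs in three ways.

1. At the threshold $k=1$, the correction drift $KS$ in (9) equals $\mathcal Q^2\tilde\rho$. This is that extra term alone, with $\hat\sigma=\sigma$. Sent over a Gaussian link, it keeps the Rodrigues error bounded in mean square with the least possible information.
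2. The optimal design forms the singular function $\tilde\rho$ before the measurement noise enters. By Proposition 1, no processing of noisy vector measurements can replace this.
3. A fixed information rate $C$ can support the guarantee only when $\mathrm{Tr}\{\mathcal Q^2\}\le2C$. A guarantee for every unknown covariance therefore requires an unlimited rate.

## V. Numerical Illustration

The values in this section come from the formulas, and no simulation is involved. For $\mathcal Q=0.5\,\mathbf I_3$ rad$/\sqrt{\mathrm s}$, the threshold is $C_*=0.375$ nat/s, or about $0.54$ bit/s. At this rate, the optimal filter has $\mathbb E\|\tilde\rho\|^2=3$. At any lower rate, even $\mathbb E\|\tilde\rho\|$ cannot be ultimately bounded. Reducing $\mathbb E\|\tilde\rho\|^2$ to $0.03$ requires about $9.56$ nat/s. Table I evaluates (12).

**Table I. The reliability function.**

| $r=C/C_*$ | $4/27$ | $0.384$ | $75/32$ | $4.5$ | $12$ |
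|---|---|---|---|---|---|
| $\alpha$ | $3/2$ | $5/4$ | $4/5$ | $2/3$ | $1/2$ |
| $\mathsf E(r)/C_*$ | $4/27$ | $0.064$ | $5/32$ | $0.75$ | $4$ |
| Rare event | survival | survival | failure | failure | failure |

## VI. Conclusion

Under Brownian gyro noise, mean square boundedness of the Rodrigues error cannot be obtained from vector measurements in Gaussian noise. It can be obtained over a noisy feedback link, and the least sufficient information rate is $\frac12\mathrm{Tr}\{\mathcal Q^2\}$. No other simply connected chart lowers this rate or improves the exponents on either side of it. With unknown bias and a covariance known only through an upper bound, the time-averaged trade-off for that bound can still be approached arbitrarily closely. The reliability function was obtained for known parameters. Its adaptive version is not treated here, nor is the full trade-off for the unweighted error under anisotropic noise.

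## Appendix: Proofs of the Lemmas

**Proof of Lemma 1:** Assume $J(\pi)<\infty$ and write $\pi=\varphi^2dq$. For each $i$, the circles $s\mapsto qg_i(s)$, $0\le s<4\pi$, partition $\mathbb S^3$. The measure $dq$ is uniform along them, and $\varphi$ is an $H^1$ function on almost every one.

(a) Put $\psi(q)=\varphi(q)-\varphi(-q)$. Almost everywhere, $\varphi(q)\varphi(-q)=0$, and $\partial_i\varphi=0$ where $\varphi=0$. Thus $\int\psi^2=2$ and $\int(\partial_i\psi)^2=2\int(\partial_i\varphi)^2$.

On each circle, $\psi(s+2\pi)=-\psi(s)$, so all Fourier frequencies lie in $\mathbb Z+\frac12$. Hence $\int(\partial_i\psi)^2\ge\frac14\int\psi^2$, which gives $J(\pi)\ge\bar\sigma$.

If $J(\pi)=\bar\sigma$, then equality holds for each $i$. The Laplacian of $\mathbb S^3$ is $4\sum_i\partial_i^2$, so the odd function $\psi$ has Rayleigh quotient $3$. It is therefore a linear function of $q$, and $\varphi=\max(\psi,0)$ has a closed hemisphere as its support.

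(b) The zeros of $q_0$ divide almost every circle into two intervals, on which $\rho_i=\tan((s-s_0)/2)$. Since $\varphi$ is continuous on the circle and $|\rho_i|\varphi^2$ is integrable, $\varphi$ vanishes at the endpoints. By the Cauchy–Schwarz inequality, $\varphi^2=o(d)$ at distance $d$ from an endpoint. Hence $\rho_i\varphi^2\to0$ there.

On a compact subinterval, (1) gives
$$0\le\int(2\varphi'+k\rho_i\varphi)^2=\int\big(4\varphi'^2-k\varphi^2+k(k-1)\rho_i^2\varphi^2\big)+\big[2k\rho_i\varphi^2\big].$$
Let the subinterval increase to the whole interval. Then integrate over the circles and sum over $i$ with weights $\sigma_i$. $\blacksquare$

**Proof of Lemma 2:** For $s>0$, the density $v_s$ is smooth and positive. The drift in (4) is divergence-free, so integration by parts gives
$$\frac d{ds}\mathrm{Ent}(v_s)=-\tfrac12J(v_s)-\mu\int\mathrm{div}f\,dv_s .$$
Let $m_s$ be the density obtained from the uniform initial law. The maximum principle gives $m_s\le e^{cs}$. By data processing, the relative entropy of $v_s$ with respect to $m_s$ is at most $\mathrm{Ent}(v_0)$. Hence $\mathrm{Ent}(v_s)\le\mathrm{Ent}(v_0)+cs$. Integrate the displayed identity over $[s,h]$ and let $s\downarrow0$. $\blacksquare$

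**Proof of Lemma 3:** By Girsanov's theorem and localization, the conditional law of $Y$ given $(X,\mathcal G)$ has relative entropy at most $\frac12\mathbb E[\int\|S\|^2dt\mid X,\mathcal G]$ with respect to Wiener measure. Replacing Wiener measure by the conditional law of $Y$ given $\mathcal G$ can only lower the expected relative entropy. The resulting quantity is $I(X;Y\mid\mathcal G)$. $\blacksquare$

## References

[1] G. Wahba, "A least squares estimate of satellite attitude," *SIAM Review*, vol. 7, 1965.

[2] J. L. Crassidis, F. L. Markley, and Y. Cheng, "Survey of nonlinear attitude estimation methods," *J. Guid. Control Dyn.*, vol. 30, 2007.

[3] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[4] J. Stuelpnagel, "On the parametrization of the three-dimensional rotation group," *SIAM Review*, vol. 6, 1964.

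[5] H. A. Hashim, L. J. Brown, and K. McIsaac, "Nonlinear stochastic attitude filters on the Special Orthogonal Group 3: Ito and Stratonovich," *IEEE Trans. Syst., Man, Cybern.: Syst.*, vol. 49, pp. 1853–1865, 2019; arXiv:1810.03130.

[6] S. Bonnabel and A. Barrau, "An intrinsic Cramér-Rao bound on SO(3) for (dynamic) attitude filtering," arXiv:1503.04701, 2015.

[7] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[8] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[9] P. A. Stavrou, T. Charalambous, C. D. Charalambous, and S. Loyka, "Optimal estimation via nonanticipative rate distortion function and applications to time-varying Gauss–Markov processes," *SIAM J. Control Optim.*, vol. 56, pp. 3731–3765, 2018.

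[10] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[11] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling of the Wiener process," arXiv:1909.01317, 2019.

[12] E. Mayer-Wolf and M. Zakai, "On a formula relating the Shannon information to the Fisher information for the filtering problem," in *Filtering and Control of Random Processes*, Springer, 1984.

[13] M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta, and M. C. Abbott, "Passive entropy rate bounds the information required for feedback control," arXiv:2607.16639, 2026.

[14] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," arXiv:1405.1651, 2014.

[15] S. Pal and M. Shkolnikov, "Intertwining diffusions and wave equations," arXiv:1306.0857, 2013.

[16] P. Tsiotras, "Stabilization and optimality results for the attitude control problem," *J. Guid. Control Dyn.*, vol. 19, 1996.

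[17] S. Arimoto, "On the converse to the coding theorem for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[18] E. A. Haroutunian, "Lower bound for error probability in channels with feedback," *Probl. Peredachi Inf.*, vol. 13, 1977.

[19] T. T. Kadota, M. Zakai, and J. Ziv, "Mutual information of the white Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 17, 1971.

[20] D. G. Aronson, "Bounds for the fundamental solution of a parabolic equation," *Bull. Amer. Math. Soc.*, vol. 73, 1967.
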